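\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\T}{\mathsf T}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}

\title{Sinkhorn Potentials Are Polynomially Stable in the Cost
for All Marginals:\\ Locating the Exponential Constant in Their Uniform Estimation}
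\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform error bounds for empirical Sinkhorn potentials have a constant that is
exponential in $1/\eps$, unless the population model is assumed to be stable.
We ask which errors are amplified in this way, and find that only errors in
finitely many masses are.
For arbitrary marginals, however disconnected, the potentials are locally
Lipschitz in the cost for the supremum norm.
In dimension $d$ the constant is $O(\eps^{-d})$ at Lipschitz costs and
$O(\eps^{-d/2})$ at semiconcave costs.
Both exponents are optimal, already for $|x-y|$ and $|x-y|^2$.
The proof uses a maximum principle to apply the Birkhoff--Hopf theorem to one
small cell at a time.
If the masses of cells of diameter $O(\eps)$ are known, a stratified Sinkhorn
estimator has uniform error $\eps^{1-d}n^{-1/2}$, up to logarithms, for every
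Lipschitz cost and all marginals. This rate is minimax up to logarithms.
If the masses are unknown, finitely many further Sinkhorn problems give a
uniform confidence band that is valid at every sample size and needs no
stability assumption.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{model} consists of probability measures $\mu,\nu$ on compact metric
spaces $\cX,\cY$ and a bounded Borel cost $c$ on $\cX\times\cY$.
Fix $\eps>0$, and put
\[
 \T_\mu u(y)=-\eps\log\int e^{(u(x)-c(x,y))/\eps}\mu(\dd x),\qquad
 \T_\nu v(x)=-\eps\log\int e^{(v(y)-c(x,y))/\eps}\nu(\dd y).
\]
The Sinkhorn map $\Phi=\T_\nu\T_\mu$ has a bounded fixed point $f$, unique up
to an additive constant.
The functions $f$ and $g=\T_\mu f$ are the Sinkhorn potentials, and they are
defined on all of $\cX$ and $\cY$.
We compare potentials in the quotient distance
$d_\infty(u,v)=\frac12\osc(u-v)$.
The empirical Sinkhorn potential $\widehat f$ is obtained by replacing
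$\mu,\nu$ with the empirical measures of two independent i.i.d.\ samples of
size $n$.

Belomestny \cite{Belomestny2026} bounds $d_\infty(\widehat f,f)$ by
$n^{-1/2}$ times a constant exponential in $1/\eps$.
He obtains a polynomial constant under entropy conditions and the residual
stability assumption
\begin{equation}
 d_\infty(u,f)\le K_0\eps^{-r}d_\infty(u,\Phi u).
 \label{eq:residual}
\end{equation}
He also obtains it for two explicit classes: costs whose nonseparable part is
of order $\eps$, and finite models with a connected tight-edge graph.
Some condition is needed.
Take $\cX=\cY=\{0,1\}$, $c=|x-y|$, $\mu$ uniform and $\nu(\{1\})=(1+t)/2$.
Solving the marginal equation gives
\begin{equation}
 f(0)-f(1)=\eps\operatorname{arsinh}\bigl(t\sinh(1/\eps)\bigr),
 \label{eq:two-point}
\end{equation}
so a small error in $t$ is amplified exponentially.

Every Lipschitz model combines the features of those two classes.
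It has finitely many cells of diameter $O(\eps)$, and on each cell the
nonseparable part of the cost is $O(\eps)$.
Accordingly, a sample makes errors of two kinds.
It gets the masses of the cells wrong, and it gets the positions inside the
cells wrong. An error of position is an error in the cost.
This leads to our question.
\emph{Does an unstable model amplify both kinds of error exponentially, or
only the first?}
We show that it amplifies only the first.

\paragraph{Contributions.}
None of the results below assumes a spectral gap, connected supports or
\eqref{eq:residual}.

\begin{enumerate}
\item
For all marginals and all small perturbations $c'$ of $c$, we prove
\[
 d_\infty(f',f)\le 32\,N_\eps(c)\,\|c'-c\|_\infty ,
\]
where $N_\eps(c)$ is a covering number of the normalized kernel sections
(Theorem~\ref{thm:entropy}).
It is $O(\eps^{-d})$ for Lipschitz costs and $O(\eps^{-d/2})$ for semiconcave
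costs, where $d$ is the dimension of $\cY$ alone.
A polynomial Lipschitz bound in the distance $W_\infty$ follows.

\item
If cell $k$ is given its true mass and is represented by $n_k$ independent
draws, then
\[
 d_\infty(\text{estimate},f)\lesssim
 \eps\Bigl(V+\sqrt{V\log(1/\eps)}\Bigr),\qquad V=\sum_k\frac1{n_k}
\]
(Theorem~\ref{thm:stratified}).
Equal allocation gives the rate $\eps^{1-d}n^{-1/2}$ up to a logarithm.

\item
When the cells have polynomial mass, the error of $\widehat f$ is a function
of the cell counts, up to a polynomial remainder.
Correcting only the total mass of each cluster of neighboring cells already
removes the exponential constant (Theorem~\ref{thm:iid}).

\item
When no mass is known, we construct a uniform confidence band that is valid
for all marginals and all $n$ (Theorem~\ref{thm:band}).
Its width is optimal at each such model, up to a polynomial factor in the
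sample size and a polynomial remainder.

\item
We show that the exponents $d$, $d/2$ and $1-d$ in the first two items cannot
be improved (Theorems~\ref{thm:lower-cost} and \ref{thm:lower-minimax}).
\end{enumerate}

The letter $C$ denotes universal constants, $\delta\in(0,1)$ is a confidence
parameter, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

\section{Literature overview}
\label{sec:literature}

\paragraph{Estimation of the potentials.}
Parametric rates with exponential constants are proved in
\cite{RigolletStromme2025} and, in the supremum norm, in
\cite{Belomestny2026}.
For fixed costs, polynomial constants in $L^2$ are known on manifolds
\cite{Stromme2023} and on convex domains \cite{GNS2026}.
Both proofs use a Poincar\'e inequality, and so depend on connectedness.
For unregularized transport, the masses of the connected components are known
to govern uniqueness of the potentials \cite{Staudt2022}; see
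\cite{Ford2026} for quantitative uniqueness results.

\paragraph{Stability in the marginals and in the cost.}
The general uniform Lipschitz estimates for the potentials
\cite{Deligiannidis2024,CarlierChizatLaborde2024} treat perturbations of the
marginals.
By \eqref{eq:two-point}, their constants must be exponential.
Perturbations of the cost are studied at the level of values and couplings in
\cite{EcksteinNutz2022,Keriven2022}.
Recent work covers scaled random matrices \cite{DuanLyuPowell2026}, the
robustness of finite matrix scaling \cite{Malavolta2026}, and quadratic
regularization \cite{GonzalezSanzNutz2026}.

\paragraph{Maximum principles and entrywise perturbation.}
The projective contraction theorem is due to Birkhoff \cite{Birkhoff1957},
and its use for matrix scaling to Franklin and Lorenz
\cite{FranklinLorenz1989}.
L\'eger and Sylvestre \cite{LegerSylvestre2025} prove comparison principles
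for transport potentials, including entropic ones.
Our Lemmas~\ref{lem:one-cell} and \ref{lem:probes} are quantitative arguments
of that kind.
The closest precedent we know for the phenomenon is O'Cinneide's theorem
\cite{OCinneide1993}.
It says that relative errors in the transition probabilities of a finite
Markov chain are amplified in its stationary law by at most a multiple of the
number of states, whatever the spectral gap.
We claim no novelty for the analogous statement about finite matrices.
The change of variables in Lemma~\ref{lem:covering} is Minty's, which was
used for entropic transport in \cite{CarlierPegonTamanini2023}.

\paragraph{Inference.}
Limit laws and bootstrap consistency for fixed $\eps$ are proved in
\cite{Goldfeld2024}.
They do not say when the sample is large enough, and in \eqref{eq:two-point}
the Gaussian regime begins at an exponentially large $n$.
Comparing a confidence set with a two-point modulus is classical
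\cite{Low1997}.

\paragraph{Positioning of the present work.}
The loss, the normalized sections and the rectangular oscillation are taken
from \cite{Belomestny2026}, and our minimax example chains together copies of
the binary model used there.
To our knowledge, the bounds below are the first uniform bounds for the
potentials of a fixed cost that are polynomial in $1/\eps$ and hold for all
marginals.

\section{Polynomial Stability in the Cost}
\label{sec:cost}

\subsection{The One-Cell Principle}

For bounded $u$, the normalized section
$s_{u,y}(x)=\exp\{(u(x)+\T_\mu u(y)-c(x,y))/\eps\}$ is a probability density
with respect to $\mu$.
For every probability measure $\rho$ on $\cY$,
\begin{equation}
 \int s_{u,y}(x)\rho(\dd y)=\exp\{(u-\T_\rho\T_\mu u)(x)/\eps\}.
 \label{eq:row}
\end{equation}
In particular $\int s_{f,y}(x)\nu(\dd y)=1$ for every $x\in\cX$.
For a Borel set $A\subset\cY$, define
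\begin{gather*}
 \Delta_A=\sup_{x,x'\in\cX,\ y,y'\in A}
 |c(x,y)+c(x',y')-c(x,y')-c(x',y)|,\\
 \tau_A=\tanh\frac{\Delta_A}{4\eps},\qquad
 \theta_A(u)=\sup_{y,y'\in A}\TV(s_{u,y}\mu,\,s_{u,y'}\mu).
\end{gather*}
If $\nu(A)>0$, let $\nu_A=\nu(\cdot\mid A)$ and $\Phi_A=\T_{\nu_A}\T_\mu$.
Thus $\Phi_A$ is the Sinkhorn map of the model whose second marginal is
confined to $A$.
The first lemma is the Birkhoff--Hopf estimate in the form we need.

\begin{lemma}
\label{lem:birkhoff}
For bounded $u,u'$ we have $\theta_A(u)\le\tau_A$ and
\begin{align*}
 \osc_A(\T_\mu u'-\T_\mu u)
 &\le\sup_{0\le t\le1}\theta_A\bigl(u+t(u'-u)\bigr)\osc(u'-u),\\
 \osc(\Phi_Au'-\Phi_Au)&\le\tau_A\osc_A(\T_\mu u'-\T_\mu u).
\end{align*}
\end{lemma}

In general $f$ is far from being a fixed point of $\Phi_A$.
For perturbations confined to $A$, we may nevertheless argue as if it were one.

\begin{lemma}
\label{lem:one-cell}
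Let $(\mu,\nu,c)$ and $(\mu,\nu',c')$ be models such that $\nu'=\nu$ on
$A^c$ and $c'=c$ on $\cX\times A^c$. If $\nu(A)>0$, then
\[
 d_\infty(f',f)\le d_\infty(\Phi_A'f',\Phi_Af).
\]
\end{lemma}

Here and below, primes refer to the second model.
Neither $\nu(A)$ nor the cost outside $\cX\times A$ enters the inequality.

\subsection{The Stability Theorems}

\begin{theorem}
\label{thm:additive}
Let $A_1,\dots,A_N$ be a Borel partition of $\cY$.
For all marginals and all bounded Borel costs $c,c'$,
\[
 d_\infty(f',f)\le
 2\sum_{j=1}^N\cosh^2\Bigl(\frac{\Delta_{A_j}}{4\eps}\Bigr)
 \sup_{\cX\times A_j}|c'-c| ,
\]
where $\Delta_{A_j}$ is computed from $c$.
\end{theorem}

The trivial partition gives the usual exponential constant.
A partition with $\Delta_{A_j}\le\eps$ for all $j$ gives the constant $3N$.
For smooth costs it is better to let the partition depend on the potential.

\begin{definition}
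\label{def:covering}
For a probability measure $\sigma$ on $\cX$, let $\sigma_y$ be the probability
measure proportional to $e^{-c(\cdot,y)/\eps}\sigma$.
Let $N_\eps(c)$ be the least $N$ with the following property.
For every $\sigma$, the space $\cY$ can be split into at most $N$ Borel sets,
on each of which $\TV(\sigma_y,\sigma_{y'})\le1/2$.
\end{definition}

\begin{theorem}
\label{thm:entropy}
For all marginals and all bounded Borel costs with $\|c'-c\|_\infty\le\eps$,
\[
 d_\infty(f',f)\le32\,N_\eps(c)\,\|c'-c\|_\infty .
\]
\end{theorem}

The second potential satisfies
$d_\infty(g',g)\le d_\infty(f',f)+\|c'-c\|_\infty$, so both theorems apply to
it as well.

\begin{lemma}
\label{lem:covering}
\begin{enumerate}
\item[(i)] If $c$ is $L$-Lipschitz in $y$, then $N_\eps(c)$ is at most the
number of balls of radius $\eps/(4L)$ needed to cover $\cY$.
\item[(ii)] Let $\cY\subset\R^d$ have diameter $D$.
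Suppose that, for some $\Lambda\ge0$ and some Borel map $v$ with $|v|\le L$,
\[
 c(x,y')\le c(x,y)+\langle v(x,y),y'-y\rangle+\tfrac\Lambda2|y'-y|^2
 \qquad\text{for all }x,y,y'.
\]
Then $N_\eps(c)\le\bigl(1+2\{(1+\Lambda)D+L\}/\sqrt\eps\bigr)^d$.
\end{enumerate}
\end{lemma}

\begin{corollary}
\label{cor:winfty}
Let $c$ be $L$-Lipschitz in $y$, and let $L\,W_\infty(\nu,\nu')\le\eps$.
Then the potentials of $(\mu,\nu,c)$ and $(\mu,\nu',c)$ satisfy
\[
 d_\infty(g',g)\le d_\infty(f',f)\le32\,L\,N_\eps(c)\,W_\infty(\nu,\nu').
\]
\end{corollary}

For example, take the quadratic cost and any two marginals on $[0,1]^d$.
Rounding both marginals to a grid of mesh $h\lesssim\eps$ changes the
potentials by $O(\eps^{-d/2}h)$.

\section{Parametric Rates without Residual Stability}
\label{sec:statistics}

\subsection{Cells and Stratified Samples}

\begin{assumption}
\label{ass:cells}
The cost is $L$-Lipschitz in each variable.
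For some $d\ge1$ and all $t>0$, each of $\cX,\cY$ can be covered by
$(1+D/t)^d$ balls of radius $t$.
Each space is partitioned into Borel \emph{cells} of diameter at most
$\eps/(2L)$.
\end{assumption}

This assumption is in force throughout the section.
It places no restriction on the marginals.
We index the cells of both spaces together by $k=1,\dots,K$.
One can always choose them so that $K\le2(1+4LD/\eps)^d$. Put
\[
 \ell=d\log(2+LD/\eps)+\log(2K/\delta).
\]

The next lemma controls the first and second differences of the potential
under a change of law inside one small set.

\begin{lemma}
\label{lem:differences}
Let $A\subset\cY$ satisfy $\Delta_A\le3\eps$ and $\nu(A)>0$, and fix
$x_0\in\cX$.
Let $F(\rho)$ be the first potential, normalized to vanish at $x_0$, when
$\nu_A$ is replaced by a probability measure $\rho$ on $A$.
Suppose that $\TV(\rho',\rho)\le s\le1$, and put $a=F(\rho')-F(\rho)$.
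\begin{enumerate}
\item[(i)] For all $x,x'$, we have
$|a(x)-a(x')|\le Cs\min\{\eps,L\,d_{\cX}(x,x')\}$.
\item[(ii)] If $\rho'$ is random, takes finitely many values and has mean
$\rho$, then $\osc(\E a)\le C\eps s^2$.
\end{enumerate}
\end{lemma}

Let $\rho_k$ be a probability measure on cell $k$.
A \emph{weight vector} $w$ has nonnegative entries that sum to one over the
cells of each space.
It defines two marginals of the form $\sum w_k\rho_k$, and we write $f^w$ for
their first potential.
Now draw $n_k\ge1$ points from $\rho_k$ for each $k$ with $w_k>0$, all
independently.
Replacing each $\rho_k$ by its empirical measure gives the \emph{stratified
estimator} $\widehat f^{\,w}$.

\begin{theorem}
\label{thm:stratified}
There is a universal constant $C_0$ such that, for all $(\rho_k)$, $w$ and
$(n_k)$, with probability at least $1-\delta$,
\[
 d_\infty(\widehat f^{\,w},f^w)\le C_0\,\eps\bigl(V+\sqrt{\ell V}\bigr),
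 \qquad V=\sum_{k:\,w_k>0}\frac1{n_k}.
\]
In particular, if $n_k\ge n/K$ for all these $k$ and $n\ge K^2$, the error is
at most $2C_0\,\eps K\sqrt{\ell/n}$.
\end{theorem}

With $K\asymp\eps^{-d}$, this is the rate $\eps^{1-d}\sqrt{\ell/n}$ for every
pair of marginals.

\subsection{The Empirical Sinkhorn Estimator}

We return to i.i.d.\ samples of size $n$.
From now on, $\rho_k$ is the true conditional law of cell $k$ and $w_k^*$ is
its true mass.
Let $n_k$ be its count, and put $\widehat w_k=n_k/n$ and $w_0=\min_kw_k^*$.
Then $f=f^{w^*}$ and $\widehat f=\widehat f^{\,\widehat w}$.
If balls of radius $t$ have mass at least a multiple of $t^d$, Voronoi cells
of a maximal $\eps/(4L)$-separated set give $w_0\gtrsim\eps^d$.

Call two cells of the same space adjacent if their distance is at most
$\eps/(2L)$.
A \emph{cluster} is a connected component of this adjacency graph.
There are at most as many clusters as $\cX$ and $\cY$ have connected
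components.

\begin{proposition}
\label{prop:clusters}
Let $w,w'$ be weight vectors with all entries at least $b>0$.
If they give the same total mass to every cluster, then
$d_\infty(f^w,f^{w'})\le C\eps K\|w-w'\|_1/b$.
\end{proposition}

Let $\widetilde w$ be obtained from $\widehat w$ by rescaling each cluster to
its true total mass.

\begin{theorem}
\label{thm:iid}
If $w_0>0$ and $n\ge C\ell/w_0^2$, then with probability at least $1-2\delta$,
\[
 d_\infty(\widehat f,f^{\widehat w})+d_\infty(\widehat f^{\,w^*},f)
 \le\frac{C\eps}{w_0}\sqrt{\frac\ell n},
 \qquad
 d_\infty(\widehat f^{\,\widetilde w},f)
 \le\frac{C\eps}{w_0^{5/2}}\sqrt{\frac\ell n}.
\]
\end{theorem}

Thus $\widehat f-f$ equals $f^{\widehat w}-f^{w^*}$ up to a polynomial
remainder, and that function depends on the data only through the counts.
Moreover, any exponential amplification comes from the cluster proportions.

\begin{remark}
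If both spaces are connected, then $\widetilde w=\widehat w$.
For $w_0\gtrsim\eps^d$, the last bound then gives the uniform rate
$\eps^{1-5d/2}\sqrt{\ell/n}$ for $\widehat f$ itself.
For comparison, \cite[Theorem~1.3]{GNS2026} gives $\eps^{-2-7d/2}n^{-1/2}$ in
empirical $L^2$ on convex domains.
We do not claim that the exponent $5/2$ is sharp.
\end{remark}

\subsection{A Confidence Band}

When the masses are unknown, their effect can be measured by adding mass to
one cell at a time.
Let $B_1,\dots,B_M$ be the cells of $\cX$.

\begin{lemma}
\label{lem:probes}
Suppose that $b=\min_i\mu(B_i)>0$, and let $\eta>0$.
Let $f^{(i)}$ be the first potential when $\mu$ is replaced by
$e^{-3\eta}\mu+(1-e^{-3\eta})\mu(\cdot\mid B_i)$.
Every bounded $u$ with $\|\Phi u-u\|_\infty\le2\eps\eta$ satisfies
\[
 d_\infty(u,f)\le\frac43\max_id_\infty(f^{(i)},f)+\frac{5\eps\eta}{b}.
\]
\end{lemma}

Let $n_*=\min_kn_k$. If $n_*<4\ell$, set $\widehat r=\infty$.
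Otherwise put $\eta=3\sqrt{\ell/n_*}$ and $\widehat V=\sum_k1/n_k$.
Let $\widehat f^{(i)}$ be the potentials of Lemma~\ref{lem:probes} for the
empirical model, and set
\[
 \widehat r=\frac43\max_id_\infty(\widehat f^{(i)},\widehat f)
 +\frac{5\eps\eta n}{n_*}
 +C_0\eps\Bigl(\widehat V+\sqrt{\ell\widehat V}\Bigr).
\]
This radius requires $M$ additional Sinkhorn problems on the observed points.
To describe its size when $w_0>0$, put $|z|_*^2=\sum_kz_k^2/w_k^*$ and
\[
 \omega(\gamma)=\sup\{d_\infty(f^w,f):|w-w^*|_*\le\gamma\}.
\]

\begin{theorem}
\label{thm:band}
For all marginals and all $n$, we have $d_\infty(\widehat f,f)\le\widehat r$
with probability at least $1-2\delta$.
If $w_0>0$ and $n\ge C\ell/w_0^2$, then with probability at least $1-2\delta$,
\[
 \widehat r\le\frac83\,\omega\Bigl(\frac C{w_0}\sqrt{\frac\ell n}\Bigr)
 +\frac{C\eps}{w_0^{3/2}}\sqrt{\frac\ell n}.
\]
\end{theorem}

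\section{Matching Lower Bounds}
\label{sec:lower}

In this section $c_d>0$ depends only on $d$, and $\eps$ is small in terms
of $d$.

\begin{theorem}
\label{thm:lower-cost}
Let $c(x,y)=|x-y|^\alpha$ on $[0,1]^d$, with $\alpha\in\{1,2\}$.
There are marginals, and continuous costs $c'\ne c$ arbitrarily close to $c$,
such that
\[
 d_\infty(f',f)\ge c_d\bigl(\eps\log(1/\eps)\bigr)^{-d/\alpha}\|c'-c\|_\infty .
\]
\end{theorem}

Together with Theorem~\ref{thm:entropy} and Lemma~\ref{lem:covering}, this
determines the worst local Lipschitz constant over all marginals.
It is $\eps^{-d/\alpha}$, up to logarithms.

\begin{theorem}
\label{thm:lower-minimax}
There are finite sets $\cX,\cY\subset[0,1]^d$, a cost and cells that satisfy
Assumption~\ref{ass:cells} with $L=1$ and
$K\ge c_d(\eps\log(1/\eps))^{-d}$, and have the following property.
For every $n\ge K^2$ there are two models with the same $\mu$ and the same cell
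masses such that every estimator $\widetilde f$ satisfies
\[
 d_\infty(\widetilde f,f)\ge\frac{\eps K}{200\sqrt n}
\]
with probability at least $3/8$ in one of them.
The estimator may use $\mu$, the cell masses and $n$ observations in $\cY$.
These may be i.i.d.\ or allocated to the cells in any way.
\end{theorem}

Hence the bound $\eps K\sqrt{\ell/n}$ of Theorem~\ref{thm:stratified} is
minimax up to the factor $\sqrt\ell$.

\begin{proposition}
\label{prop:lower-band}
Under Assumption~\ref{ass:cells}, let $(\widetilde f,\widetilde r)$ be
statistics such that $d_\infty(\widetilde f,f)\le\widetilde r$ with
probability at least $7/8$ for all marginals.
In every model with $w_0>0$, we then have
$\widetilde r\ge\frac12\omega\bigl(1/(3\sqrt n)\bigr)$ with probability at
least $1/2$.
\end{proposition}

With $C\ell n/w_0^2$ observations, our band therefore matches every valid band
based on $n$ observations, up to a constant factor and the remainder in
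Theorem~\ref{thm:band}.

\section{Conclusion}
\label{sec:conclusion}

The Sinkhorn map can contract at an exponentially slow rate while its fixed
point remains polynomially stable in the cost and in the positions of the mass.
The reason is that a change in one cell is damped by the contraction of that
cell alone, and the effects of different cells add.
When cells have polynomial mass, the exponential constant of the empirical
estimator is the price of estimating cluster proportions.
It disappears if they are known, and it can be bounded from the data if they
are not.

Logarithmic gaps remain between our upper and lower bounds.
We have not determined the best exponents when only the cluster totals are
known, or the smallest possible loss of sample size for a confidence band.
The constant $C_0$ would have to be made explicit, and much smaller than our
proof gives, before the band could be used in practice.

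\appendix
\section{Proofs}
\label{sec:proofs}

The operators $\T$ reverse order and satisfy $\T(u+k)=\T u-k$ for constants
$k$.
They are therefore nonexpansive for $\|\cdot\|_\infty$ and for $\osc$.
Every statement has a version with $\cX$ and $\cY$ exchanged.

\begin{proof}[Proof of Lemma~\ref{lem:birkhoff}]
Let $P,Q$ be probability measures with $\osc\log(\mathrm dP/\mathrm dQ)\le
\Delta$, where $\Delta>0$.
The density lies in an interval $[m,me^\Delta]$ containing $1$.
By convexity,
\[
 \TV(P,Q)\le\frac{(1-m)(me^\Delta-1)}{m(e^\Delta-1)}\le\tanh(\Delta/4).
\]
For $y,y'\in A$ we have $\osc\log(s_{u,y}/s_{u,y'})\le\Delta_A/\eps$, so
$\theta_A(u)\le\tau_A$.
With $u_t=u+t(u'-u)$,
\[
 \partial_t\T_\mu u_t(y)=-\int(u'-u)s_{u_t,y}\dd\mu .
\]
The first displayed inequality of the lemma now follows from
$|\int\phi\dd(P-Q)|\le\TV(P,Q)\osc\phi$.
The same argument for $\T_{\nu_A}$ gives the second.
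\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-cell}]
We show that $\sup(f'-f)\le\sup(\Phi_A'f'-\Phi_Af)$.
Exchanging the models gives the reverse inequality for the infima, and the
lemma follows.

Adding a constant to $f'$ changes both sides equally.
So we may assume that $a=(f'-f)/\eps$ has supremum $0$.
For $y\notin A$ the costs agree, and hence
\[
 s'_{f',y}(x)=\frac{e^{a(x)}s_{f,y}(x)}{\int e^as_{f,y}\dd\mu}
 \ge e^{a(x)}s_{f,y}(x).
\]
Put $S(x)=\int_As_{f,y}(x)\nu(\dd y)$, and define $S'$ likewise.
Integrating over $A^c$ gives $1-S'\ge e^a(1-S)$.
Therefore $S'\le S+1-e^a$.
Since $\nu(A)=\nu'(A)$, identity \eqref{eq:row} gives
\[
 S=\nu(A)e^{(f-\Phi_Af)/\eps},\qquad
 S'/S=\exp\{a-(\Phi'_Af'-\Phi_Af)/\eps\}.
\]
In particular $\inf S>0$.
Along a sequence with $a(x_m)\to0$, we thus have $\limsup(S'/S)(x_m)\le1$.
This shows that $\sup(\Phi'_Af'-\Phi_Af)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
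Change $c$ into $c'$ on $\cX\times A_1$, then on $\cX\times A_2$, and so on.
Consider the step for $A=A_j$, and write $u,u'$ for the potentials before and
after it.
If $\nu(A)=0$, the Sinkhorn map does not change.
Otherwise the one-cell maps $\Phi_A$ and $\Phi_A'$ involve only the
restrictions of $c$ and $c'$ to $\cX\times A$, and
$\|\Phi_A'u'-\Phi_Au'\|_\infty\le2\sup_{\cX\times A}|c'-c|$.
Lemma~\ref{lem:one-cell} gives
\begin{equation}
 d_\infty(u',u)\le d_\infty(\Phi_Au',\Phi_Au)+2\sup_{\cX\times A}|c'-c|.
 \label{eq:step}
\end{equation}
By Lemma~\ref{lem:birkhoff}, the first term on the right is at most
$\tau_A^2d_\infty(u',u)$.
Rearrange, use $(1-\tanh^2)^{-1}=\cosh^2$, and sum over the steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $f_t$ be the potential of $c_t=c+t(c'-c)$, for $0\le t\le1$.
By Theorem~\ref{thm:additive} with the trivial partition, we can choose
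$h=1/m$, independent of $t$, with the following property.
Every cost within $h\eps$ of $c_t$ has a potential $u$ with
$\osc(u-f_t)\le\eps/20$.

Fix $t\le1-h$.
Take the partition of Definition~\ref{def:covering} for
$\sigma\propto e^{f_t/\eps}\mu$.
Suppose that $\osc(u-f_t)\le\eps/20$, and form the sections with the cost
$c_t$.
The logarithm of the density of $s_{u,y}\mu$ with respect to $\sigma_y$ has
oscillation at most $2+1/20<\log8$.
Thus $s_{u,y}\mu\ge\sigma_y/8$.
For $y,y'$ in one set $A$ of the partition, the measures $s_{u,y}\mu$ and
$s_{u,y'}\mu$ therefore share mass at least $1/16$.
Hence $\theta_A(u)\le15/16$.

Now change $c_t$ into $c_{t+h}$ one set at a time.
All intermediate potentials, and the segments joining them, lie within
oscillation $\eps/20$ of $f_t$.
By Lemma~\ref{lem:birkhoff}, the first term on the right of \eqref{eq:step} is
at most $\frac{15}{16}d_\infty(u',u)$.
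Each step thus moves the potential by at most $32h\|c'-c\|_\infty$.
Sum over the sets and over $t=0,h,\dots,1-h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:covering}]
(i) A set $A$ of diameter at most $\eps/(2L)$ has $\Delta_A\le\eps$.
Apply Lemma~\ref{lem:birkhoff} with $\mu=\sigma$ and $u=0$.

(ii) Put $z(y)=\Lambda y-\int v(x,y)\sigma_y(\dd x)$ and $\zeta(y)=z(y)+y$.
Pinsker's inequality and semiconcavity give
\begin{align*}
 4\eps\,\TV(\sigma_y,\sigma_{y'})^2
 &\le\eps\{\KL(\sigma_y\mid\sigma_{y'})+\KL(\sigma_{y'}\mid\sigma_y)\}\\
 &=\int\{c(x,y')-c(x,y)\}(\sigma_y-\sigma_{y'})(\dd x)\\
 &\le\langle z(y')-z(y),y'-y\rangle
 \le\tfrac14|\zeta(y')-\zeta(y)|^2 .
\end{align*}
The range of $\zeta$ lies in a ball of radius $(1+\Lambda)D+L$.
Cover that ball by balls of radius $\sqrt\eps$, and take preimages under
$\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:winfty}]
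Let $\gamma$ be a $W_\infty$-optimal coupling of $\nu$ and $\nu'$.
Use its support as the second space and $\gamma$ as the second marginal.
The costs $(x,(y,y'))\mapsto c(x,y)$ and $(x,(y,y'))\mapsto c(x,y')$ have
first potentials $f$ and $f'$.
They differ by at most $L\,W_\infty(\nu,\nu')$, and the covering number of the
first is at most $N_\eps(c)$.
Apply Theorem~\ref{thm:entropy}, and use $g=\T_\mu f$ and $g'=\T_\mu f'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:differences}]
Dividing $c$ and $L$ by $\eps$, we may assume $\eps=1$.
We may also assume $\nu_A=\rho$.
Let $\nu'$ be the marginal built from $\rho'$, and put
\[
 f=F(\rho),\quad f'=F(\rho'),\quad \pi_y=s_{f,y}\mu,\quad
 r_x(y)=\frac{s_{f,y}(x)}{\int s_{f,y'}(x)\rho(\dd y')}\quad(y\in A).
\]
For $y,y'\in A$, the functions $s_{f,y}$ and $s_{f,y'}$ are probability
densities whose log-ratio has oscillation at most $3$.
Hence $e^{-3}\le r_x\le e^3$.
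Also $\rho(r_x)=1$ and $\tau_A<2/3$.

(i) By \eqref{eq:row}, $(\Phi_Af-\Phi_A'f)(x)=\log\rho'(r_x)$.
Lemmas~\ref{lem:birkhoff} and \ref{lem:one-cell} therefore give
\begin{equation}
 \|a\|_\infty\le\osc a\le3\osc_x\log\rho'(r_x)\le Cs .
 \label{eq:first}
\end{equation}
It remains to treat $L\,d_{\cX}(x,x')\le1$.
Put $\beta=\T_\mu f'-\T_\mu f$, so that $\|\beta\|_\infty\le Cs$, and put
$\xi=e^\beta\nu'-\nu$.
The equation $f'=\T_{\nu'}\T_\mu f'$ reads
\[
 e^{-a(x)}-1=\int s_{f,y}(x)\,\xi(\dd y).
\]
Let $S(x)=\int_As_{f,y}(x)\nu(\dd y)\in(0,1]$. Then
\[
 \int s_{f,y}(x)\,|\nu'-\nu|(\dd y)=S(x)\int r_x\dd|\rho'-\rho|\le Cs,
\]
and so $\int s_{f,y}(x)\,|\xi|(\dd y)\le Cs$.
Since $f$ is $L$-Lipschitz,
$|s_{f,y}(x')/s_{f,y}(x)-1|\le CL\,d_{\cX}(x,x')$.
It follows that $|e^{-a(x)}-e^{-a(x')}|\le CsL\,d_{\cX}(x,x')$.
Together with \eqref{eq:first}, this proves (i).

(ii) Define
\[
 H(x)=\int r_x(y)\frac{e^{a(x)}}{\pi_y(e^a)}\rho'(\dd y)-1 .
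\]
Subtracting the marginal equations of the two models gives
\begin{equation}
 S(x)H(x)+\int_{A^c}s_{f,y}(x)
 \Bigl(\frac{e^{a(x)}}{\pi_y(e^a)}-1\Bigr)\nu(\dd y)=0 .
 \label{eq:balance}
\end{equation}
A Taylor remainder in the integral could be much larger than $S(x)$.
We use instead the exact inequalities
\begin{align*}
 e^{a(x)}\Bigl(\frac{e^{a(x)}}{\pi_y(e^a)}-1\Bigr)
 &\ge e^{a(x)}-\pi_y(e^a),\\
 e^{-a(x)}\Bigl(\frac{e^{a(x)}}{\pi_y(e^a)}-1\Bigr)
 &\le\pi_y(e^{-a})-e^{-a(x)} .
\end{align*}
The first is $(p-q)^2/q\ge0$, and the second is Jensen's inequality.
Let $x_\pm$ maximize the continuous functions $\E e^{\pm a}$.
Multiply \eqref{eq:balance} by $e^{\pm a(x)}$, and take expectations at
$x_\pm$.
Since $S$, $s_{f,y}$ and $\pi_y$ are not random, we obtain
\begin{equation}
 \E[e^aH](x_+)\le0\le\E[e^{-a}H](x_-).
 \label{eq:signs}
\end{equation}

Put $Q\phi(x)=\int r_x(y)\pi_y(\phi)\rho(\dd y)$.
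Then $\osc Q\phi\le\theta_A(f)\osc\phi\le\frac23\osc\phi$.
By \eqref{eq:first} and $\TV(\rho',\rho)\le s$, uniformly in $x$,
\[
 H(x)=(\rho'-\rho)(r_x)+a(x)-Qa(x)+O(s^2)=O(s).
\]
The first term has mean zero.
With $\bar a=\E a$, inequality \eqref{eq:signs} thus yields
\[
 (\bar a-Q\bar a)(x_+)-(\bar a-Q\bar a)(x_-)\le Cs^2 .
\]
Finally $\E e^{\pm a}=1\pm\bar a+O(s^2)$, so
$\bar a(x_+)-\bar a(x_-)\ge\osc\bar a-Cs^2$.
We conclude that $\frac13\osc\bar a\le Cs^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stratified}]
First keep the marginal on $\cX$ fixed, and sample only the cells of $\cY$.
Call the resulting potential $u$, and normalize all first potentials at $x_0$.

\emph{Bias.}
Fix one cell, with law $\rho$, and fix arbitrary laws on the other cells.
Let $\widehat\rho_m$ be the empirical measure of $m\ge2$ draws from $\rho$.
Deleting a uniformly chosen draw gives a measure distributed as
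$\widehat\rho_{m-1}$.
That measure has conditional mean $\widehat\rho_m$ and lies within $1/m$ of it
in total variation.
By Lemma~\ref{lem:differences}(ii),
\[
 \osc\bigl(\E F(\widehat\rho_{m-1})-\E F(\widehat\rho_m)\bigr)\le C\eps/m^2 .
\]
The class $\{r_x:x\in\cX\}$ is compact in the supremum norm, so it obeys the
uniform law of large numbers.
By \eqref{eq:first} and bounded convergence,
$\E F(\widehat\rho_m)\to F(\rho)$ uniformly.
Summing over $m>n_k$ gives
$\osc(\E F(\widehat\rho_{n_k})-F(\rho))\le C\eps/n_k$.
Now replace the laws of the cells one after another, conditioning on the cells
already sampled. This gives
\[
 \osc(\E u-f^w)\le C\eps V .
\]

\emph{Fluctuations.}
Put $\mathsf d(x,x')=\min\{1,L\,d_{\cX}(x,x')/\eps\}$.
By Lemma~\ref{lem:differences}(i), changing one draw in cell $k$ changes
$u(x)-u(x')$ by at most $C\eps\,\mathsf d(x,x')/n_k$.
The squares of these bounds sum to at most $C\eps^2V\mathsf d(x,x')^2$.
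By McDiarmid's inequality, $u-\E u$ has sub-Gaussian increments for the metric
$C\eps\sqrt V\,\mathsf d$.
Dudley's inequality (see \cite{BLM2013} for both results) gives
\[
 \E\osc(u-\E u)
 \le C\eps\sqrt V\int_0^1\sqrt{d\log\Bigl(1+\frac{LD}{\eps t}\Bigr)}\dd t
 \le C\eps\sqrt{\ell V}.
\]
The variable $\osc(u-\E u)$ has bounded differences $C\eps/n_k$.
A second use of McDiarmid's inequality, together with the bias bound, shows
that $d_\infty(u,f^w)\le C\eps(V+\sqrt{\ell V})$ with probability at least
$1-\delta/2$.

\emph{The other marginal.}
Condition on the sample in $\cY$, and apply the same result with the spaces
exchanged.
It bounds the change of the second potential when the cells of $\cX$ are
sampled.
The marginal on $\cY$ is fixed during this step, so the first potential
changes by no more than the second.
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
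Choose a spanning tree in each cluster, and go from $w$ to $w'$ in $m$ equal
steps.
Each step preserves the cluster totals.
It can therefore be carried out by at most $K$ transfers of mass along tree
edges, each of size at most $\|w-w'\|_1/m$.
For large $m$, all intermediate weights are at least $b/2$.

The union of two adjacent cells has diameter at most $3\eps/(2L)$, so its
rectangular oscillation is at most $3\eps$.
A transfer preserves the mass of this union.
It changes the conditional law on the union by at most $\|w-w'\|_1/(mb)$ in
total variation.
By Lemma~\ref{lem:differences}(i), or its version for $\cX$, both potentials
move by at most $C\eps\|w-w'\|_1/(mb)$.
Sum over the transfers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Use Chernoff's bound for each count, and the fact that relative entropy
dominates squared Hellinger distance.
With probability at least $1-2Ke^{-\ell}\ge1-\delta$,
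\begin{equation}
 \bigl|\sqrt{\widehat w_k}-\sqrt{w_k^*}\bigr|\le\sqrt{\ell/n}
 \qquad\text{for all }k.
 \label{eq:counts}
\end{equation}
On this event, the ratios $\widehat w_k/w_k^*$ and $\widetilde w_k/w_k^*$ are
within $C\sqrt{\ell/(nw_0)}\le1/2$ of $1$.
Since $K\le2/w_0$, we also have $\widehat V\le4/(nw_0^2)\le1$.

Given the cell labels of the observations, the data form a stratified sample,
and $\widehat w,w^*,\widetilde w$ are fixed.
Apply Theorem~\ref{thm:stratified} to each of these vectors at level
$\delta/3$.
In each case $d_\infty(\widehat f^{\,w},f^w)\le C\eps w_0^{-1}\sqrt{\ell/n}$,
which proves the first claim.
For the second, add the bound of Proposition~\ref{prop:clusters}, with
$b=w_0/2$ and $\|\widetilde w-w^*\|_1\le C\sqrt{\ell/(nw_0)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Put $a=u-f$, and choose a cell $B=B_i$ with $\sup_Ba=\sup a$. Let
\[
 \varrho=e^{-3\eta}+(1-e^{-3\eta})\mathbf 1_B/\mu(B),\qquad
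 v=f^{(i)}+\eps\log\varrho .
\]
Since $\T_\mu v=\T_{\varrho\mu}f^{(i)}$, we have $\Phi v=f^{(i)}$.
Thus $\Phi v=v+3\eps\eta$ outside $B$.
The map $\Phi$ preserves order and commutes with adding constants.
So, outside $B$,
\[
 v-u\le\Phi v-\Phi u-\eps\eta\le\sup(v-u)-\eps\eta .
\]
Hence $\sup(v-u)=\sup_B(v-u)$.
Writing $v-u=(v-f)-a$, we deduce that
\[
 \inf\nolimits_Ba-\inf a\le\osc(v-f)\le\osc(f^{(i)}-f)+3\eps\eta/b .
\]
The last step uses $\log\{1+(e^{3\eta}-1)/b\}\le3\eta/b$.
Lemma~\ref{lem:birkhoff}, with the spaces exchanged, gives
\[
 \osc_Ba\le\osc_B(\Phi u-\Phi f)+4\eps\eta\le\tfrac14\osc a+4\eps\eta .
\]
Adding the two bounds gives $\frac34\osc a\le\osc(f^{(i)}-f)+7\eps\eta/b$,
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
The probability bound for \eqref{eq:counts} holds for all marginals and all
$n$.
Suppose that \eqref{eq:counts} holds and that $n_*\ge4\ell$.
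Then $|\sqrt{w_k^*/\widehat w_k}-1|\le\sqrt{\ell/n_*}\le1/2$, and so
$|\log(w_k^*/\widehat w_k)|\le\eta$.
The marginals defining $u=\widehat f^{\,w^*}$ therefore have densities in
$[e^{-\eta},e^\eta]$ with respect to the empirical measures.
Hence $\|\widehat\Phi u-u\|_\infty\le2\eps\eta$, where $\widehat\Phi$ is the
empirical Sinkhorn map.
Lemma~\ref{lem:probes} bounds $d_\infty(u,\widehat f)$ by the first two terms
of $\widehat r$.
Given the cell labels, Theorem~\ref{thm:stratified} bounds $d_\infty(u,f)$ by
the third term with probability at least $1-\delta$.
This proves the coverage claim.

Now let $n\ge C\ell/w_0^2$. On the event \eqref{eq:counts},
\[
 n_*\ge nw_0/2\ge4\ell,\qquad
 \eta\le C\sqrt{\ell/(nw_0)},\qquad
 \widehat V\le4/(nw_0^2).
\]
So the last two terms of $\widehat r$ are at most
$C\eps w_0^{-3/2}\sqrt{\ell/n}$.
We have $\widehat f^{(i)}=\widehat f^{\,w^{(i)}}$ for a weight vector
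$w^{(i)}$ that depends only on the counts. Moreover,
\[
 |\widehat w-w^*|_*\le C\sqrt{K\ell/n},\qquad
 |w^{(i)}-\widehat w|_*\le C\eta/\sqrt{w_0}.
\]
All these vectors thus lie within $\gamma=Cw_0^{-1}\sqrt{\ell/n}$ of $w^*$.
Apply Theorem~\ref{thm:stratified} to each of them at level $\delta/(K+1)$.
This at most doubles $\ell$, and gives
\[
 \max_id_\infty(\widehat f^{(i)},\widehat f)
 \le2\omega(\gamma)+C\eps w_0^{-1}\sqrt{\ell/n}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-cost}]
Define $h$ by $h^\alpha=8d\,\eps\log(1/\eps)$.
Take a Hamiltonian path of the grid $2h\mathbb Z^d\cap[0,1]^d$, and insert the
midpoints of its edges.
This gives points $z_1,\dots,z_N$ with $c_dh^{-d}\le N\le\eps^{-d}$.
Consecutive points are at distance $h$, and all other pairs are at distance at
least $\sqrt2h$.

Put $P_{ij}=e^{-c(z_i,z_j)/\eps}$ and $q=\eps^{8d}$.
Call $(i,j)$ far if $|i-j|>1$.
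Far entries are at most $q^{\sqrt2}$, and all other entries are at least $q$.
Let $\mu=\nu$ be the marginals of $P/\sum_{i,j}P_{ij}$, which is then their
entropic coupling.

Fix $0<\vartheta\le1/N$, and multiply each far entry by $e^{\vartheta(i-j)}$.
The entries $(i,i)$ and $(i,i+1)$ form a spanning tree of the bipartite graph
of rows and columns.
Each far entry closes a cycle with this tree.
Compensate its change by equal changes of alternating sign around that cycle.
The resulting matrix $P'$ has the same row and column sums as $P$.
For small $\eps$, the relative change of each tree entry is at most
\[
 2\vartheta N^3q^{\sqrt2-1}\le2\vartheta\eps^{0.3d}\le\vartheta/2 .
\]

Define $c'(z_i,z_j)$ by $P'_{ij}=e^{\vartheta(i-j)-c'(z_i,z_j)/\eps}$.
Then $c'=c$ at the far entries, and $|c'-c|\le2\eps\vartheta$ at the others.
Extend $c'-c$ continuously with the same bound.
After normalization, $P'$ is the entropic coupling of $\mu,\nu$ for $c'$.
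Hence $f'(z_i)-f(z_i)=\eps\vartheta i$ up to a constant, and
\[
 d_\infty(f',f)\ge\tfrac12\eps\vartheta(N-1)
 \ge\tfrac14(N-1)\|c'-c\|_\infty . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-minimax}]
Put $R=4d\log(1/\eps)$ and $h=\eps(R+1)$.
For some $N$ with $c_dh^{-d}\le N\le\eps^{-d}$, choose points
$x_0,\dots,x_N$ of the cube at mutual distance at least $h$.
Also choose pairs $\{y_{j,+},y_{j,-}\}$, $1\le j\le N$, of diameter $\eps/2$
and at mutual distance at least $h$.
The single points $x_i$ and these pairs are the cells, so $K=2N+1$.
For $s=\pm1$, set
\[
 c(x_{j-1},y_{j,s})=0,\qquad c(x_j,y_{j,s})=-s\eps/4,\qquad
 c(x_i,y_{j,s})=\eps R\quad\text{otherwise}.
\]
This cost is $1$-Lipschitz in each variable.

For $0\le\vartheta\le1/N$, let $\pi^\vartheta_{j,s}$ be the law on
$\{0,\dots,N\}$ proportional to $e^{\vartheta i-c(x_i,y_{j,s})/\eps}$.
For $1\le k\le N$, put $G_{k,j,s}(\vartheta)=\pi^\vartheta_{j,s}(i\ge k)$.
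If we condition this law on $\{j-1,j\}$, then $G_{k,j,s}$ becomes $1$ for
$k<j$ and $0$ for $k>j$.
For $k=j$ it becomes $\psi(\vartheta+s/4)$, where $\psi(z)=1/(1+e^{-z})$.
The conditioning removes mass $O(N^{-3})$, because $e^{-R}\le N^{-4}$.
It therefore changes $G_{k,j,s}$ by $O(N^{-3})$.
It changes $G'_{k,j,s}=\operatorname{Cov}(\mathbf 1_{i\ge k},i)$ by
$O(N^{-2})$.

For $t\in[-1,1]^N$, let $\nu_t(y_{j,s})=(1+st_j)/(2N)$.
Let $\mu(x_i)=\sum_{j,s}\nu_0(y_{j,s})\pi^0_{j,s}(i)$.
The coupling $\nu_t(y_{j,s})\pi^\vartheta_{j,s}(i)$ has first marginal $\mu$
exactly when
\[
 \sum_jt_j\bigl(G_{k,j,+}-G_{k,j,-}\bigr)(\vartheta)
 =\sum_{j,s}\bigl(G_{k,j,s}(0)-G_{k,j,s}(\vartheta)\bigr),
 \qquad1\le k\le N .
\]
In the $\ell^\infty$ operator norm, the matrix of this linear system is
$\{\psi(1/4)-\psi(-1/4)\}I+O(1/N)$, and $\psi(1/4)-\psi(-1/4)>0.12$.
The right side is at most $\vartheta(1/2+O(1/N))$ in absolute value.
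For small $\eps$, there is thus a solution with $\|t\|_\infty\le5\vartheta$.

The two couplings have the product form, so they are the entropic couplings of
$(\mu,\nu_0)$ and $(\mu,\nu_t)$.
Their first potentials differ by $\eps\vartheta i$ at $x_i$, up to a constant.
The distance between these potentials is $\eps\vartheta N/2$.

Take $\vartheta=1/(15\sqrt n)$.
Each observation contributes at most $\|t\|_\infty^2$ to the relative entropy
of the data under $\nu_t$ with respect to $\nu_0$, whichever cell it comes
from.
The total is at most $1/9$, so the total variation distance is less than
$1/4$.
By Le Cam's two-point bound \cite{Tsybakov2009}, the error is at least
$\eps N/(60\sqrt n)\ge\eps K/(200\sqrt n)$ with probability at least $3/8$ in
one of the two models.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower-band}]
Let $|w-w^*|_*\le1/(3\sqrt n)$.
The relative entropy of the data under $w$ with respect to $w^*$ is at most
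$n|w-w^*|_*^2\le1/9$.
So the two laws are within $1/4$ in total variation.
Under $w^*$, the band therefore contains both $f$ and $f^w$ with probability
at least $1-\frac18-\frac18-\frac14=\frac12$.
On that event $2\widetilde r\ge d_\infty(f^w,f)$.
Let $d_\infty(f^w,f)$ increase to its supremum.
\end{proof}

\begin{thebibliography}{99}
\raggedright

\bibitem{Belomestny2026}
D.~Belomestny.
Uniform statistical convergence of empirical Sinkhorn potentials with
exponential and polynomial dependence on the regularization parameter.
\emph{arXiv:2608.29152}, 2026.

\bibitem{Birkhoff1957}
G.~Birkhoff.
Extensions of Jentzsch's theorem.
\emph{Transactions of the American Mathematical Society}, 85:219--227, 1957.

\bibitem{BLM2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{CarlierChizatLaborde2024}
G.~Carlier, L.~Chizat, and M.~Laborde.
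Displacement smoothness of entropic optimal transport.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 30:25, 2024.

\bibitem{CarlierPegonTamanini2023}
G.~Carlier, P.~Pegon, and L.~Tamanini.
Convergence rate of general entropic optimal transport costs.
\emph{Calculus of Variations and Partial Differential Equations}, 62:116, 2023.

\bibitem{Deligiannidis2024}
G.~Deligiannidis, V.~De~Bortoli, and A.~Doucet.
Quantitative uniform stability of the iterative proportional fitting procedure.
\emph{The Annals of Applied Probability}, 34, 2024.

\bibitem{DuanLyuPowell2026}
D.~Duan, H.~Lyu, and W.~Powell.
Scaling limit of Sinkhorn-rescaled random matrices via stability of static
Schr\"odinger bridges.
\emph{arXiv:2604.23461}, 2026.

\bibitem{EcksteinNutz2022}
S.~Eckstein and M.~Nutz.
Quantitative stability of regularized optimal transport and convergence of
Sinkhorn's algorithm.
\emph{SIAM Journal on Mathematical Analysis}, 54:5922--5948, 2022.

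\bibitem{Ford2026}
W.~Ford.
Quantitative uniqueness of Kantorovich potentials.
\emph{arXiv:2603.29595}, 2026.

\bibitem{FranklinLorenz1989}
J.~Franklin and J.~Lorenz.
On the scaling of multidimensional matrices.
\emph{Linear Algebra and its Applications}, 114/115:717--735, 1989.

\bibitem{Goldfeld2024}
Z.~Goldfeld, K.~Kato, G.~Rioux, and R.~Sadhu.
Limit theorems for entropic optimal transport maps and the Sinkhorn divergence.
\emph{Electronic Journal of Statistics}, 18:980--1041, 2024.

\bibitem{GonzalezSanzNutz2026}
A.~Gonz\'alez-Sanz and M.~Nutz.
Stability of quadratically regularized optimal transport.
\emph{arXiv:2605.27883}, 2026.

\bibitem{GNS2026}
A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J.~Stromme.
Finite-sample bounds for regularized optimal transport.
\emph{arXiv:2606.25947}, 2026.

\bibitem{Keriven2022}
N.~Keriven.
Entropic optimal transport in random graphs.
\emph{arXiv:2201.03949}, 2022.

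\bibitem{LegerSylvestre2025}
F.~L\'eger and M.~Sylvestre.
A synthetic approach to comparison principles for variational problems, with
applications to optimal transport.
\emph{arXiv:2506.18884}, 2025.

\bibitem{Low1997}
M.~G.~Low.
On nonparametric confidence intervals.
\emph{The Annals of Statistics}, 25:2547--2554, 1997.

\bibitem{Malavolta2026}
G.~Malavolta, H.~Nieuwboer, A.~Ramachandran, and M.~Walter.
Robustness of hidden-variable theories and matrix scaling.
\emph{arXiv:2609.14519}, 2026.

\bibitem{OCinneide1993}
C.~A.~O'Cinneide.
Entrywise perturbation theory and error analysis for Markov chains.
\emph{Numerische Mathematik}, 65:109--120, 1993.

\bibitem{RigolletStromme2025}
P.~Rigollet and A.~J.~Stromme.
On the sample complexity of entropic optimal transport.
\emph{The Annals of Statistics}, 53:61--90, 2025.

\bibitem{Staudt2022}
T.~Staudt, S.~Hundrieser, and A.~Munk.
On the uniqueness of Kantorovich potentials.
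\emph{arXiv:2201.08316}, 2022.

\bibitem{Stromme2023}
A.~J.~Stromme.
Minimum intrinsic dimension scaling for entropic optimal transport.
\emph{arXiv:2306.03398}, 2023.

\bibitem{Tsybakov2009}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}
\end{document}
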